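\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{A Staircase Law for the Sparsest Multivariate Models Under Lipschitz Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the real line, a regression model can be as \emph{simple} and as \emph{stable} as possible at the same time. We determine how these two goals conflict when the input dimension is arbitrary. Given $M$ labeled points in a normed space, we ask how many affine pieces a continuous and piecewise-linear (CPWL) interpolant needs if its Lipschitz constant must be within a factor $L\geq1$ of the optimum. We prove that the worst-case answer is $\Theta(M^{1+1/k})$, where $k$ is the largest odd integer not exceeding $L$. The exponent thus stays at $2$ for $L<3$, drops to $4/3$ at $L=3$, to $6/5$ at $L=5$, and so on. The upper bound holds for every norm, does not depend on the dimension or on the spread of the data, and is attained by a greedy algorithm. The lower bound is unconditional and holds for the $\ell_\infty$ norm. For the Euclidean norm, we show that the quadratic regime ends at $L=\sqrt2$, that $M^{1+O(1/L^2)}$ pieces suffice, and that $M\,\mathrm{polylog}(M)$ pieces do not suffice for any constant $L$. The same laws govern the width of the first layer of norm-constrained GroupSort networks.
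\end{abstract}

{\bf Keywords:} Sparsity, Lipschitz interpolation, piecewise-linear models, robust learning, extremal graphs.

\section{Introduction}
Let $(x_m,y_m)\in\R^d\times\R$, $m=1,\ldots,M$, be training samples and let $E$ be a loss function. A direct way to learn a stable mapping is to solve
\begin{equation}\label{Eq:Reg}
\min_{f:\R^d\to\R}\left(\sum_{m=1}^M E(f(x_m),y_m)+\lambda\Lip(f)\right).
\end{equation}
By McShane's extension theorem \cite{McShane}, this reduces to a finite-dimensional problem for the predictions $z_m=f(x_m)$, in which $\Lip(f)$ is replaced by
\begin{equation}\label{Eq:Lmin}
L_{\min}=\max_{i\neq j}\frac{|z_i-z_j|}{\|x_i-x_j\|}.
\end{equation}
It remains to choose a function through the points $(x_m,z_m)$. We would like this function to be made of few affine pieces and to have a Lipschitz constant close to $L_{\min}$.

\subsection{Univariate Models}
For $d=1$, Aziznejad, Debarre, and Unser \cite{ADU}, building on \cite{DDUF}, showed that no compromise is needed. One and the same continuous and piecewise-linear (CPWL) function has the Lipschitz constant $L_{\min}$ and the fewest linear regions of any CPWL interpolant. It has at most $M-1$ regions.

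\subsection{Multivariate Models}
For $d\geq2$, interpolation on a triangulation may increase the Lipschitz constant. Neumayer \emph{et al.} \cite{NGBU} showed that, for the $\ell_p$ norms, $L_{\min}$ is nevertheless attained by a CPWL function. Their construction uses one affine function for each pair of samples, hence about $M^2$ in total. Formulas of McShane's type can have a size that is linear in $M$ (see \cite{HGK} for recent realizations by neural networks), but their constants grow with $d$. To our knowledge, $O(M^2)$ is the best dimension-free bound on the number of pieces in the literature. It was not known whether it can be improved, with or without a loss in the Lipschitz constant.

\subsection{Our Contributions}
We allow the Lipschitz constant to be $L\cdot L_{\min}$ and determine, for every $L\geq1$, the order of the number of pieces needed in the worst case (Theorem~\ref{Thm:Main}).
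\begin{center}
\begin{tabular}{c|ccccc}
factor $L$ & $[1,3)$ & $[3,5)$ & $[5,7)$ & $[7,9)$ & $\cdots$\\ \hline
\rule{0pt}{2.6ex}pieces & $M^2$ & $M^{4/3}$ & $M^{6/5}$ & $M^{8/7}$ & $\cdots$
\end{tabular}
\end{center}
These numbers suffice for every norm and are necessary for $\ell_\infty$, the usual norm in adversarial robustness. For models with $M\,\mathrm{polylog}(M)$ pieces, the optimal loss is of order $\log M/\log\log M$ (Corollary~\ref{Cor:Price}).

The Euclidean norm behaves differently. Its quadratic regime ends at $L=\sqrt2$ and its exponent is $1+O(1/L^2)$. Still, $M\,\mathrm{polylog}(M)$ pieces are not enough for any constant $L$ (Theorem~\ref{Thm:Euclid}). For $L=1$, we find where the linear bound of \cite{ADU} breaks down: $O(M)$ pieces suffice in $\R^2$, whereas $\lfloor M^2/4\rfloor$ may be needed in $\R^3$ (Theorem~\ref{Thm:Low}).

The closest earlier trade-offs concern the preservation of \emph{all} pairwise distances, by a sparse graph \cite{Althofer} or, in the recent work of White and Zhang \cite{WZ}, by a subset of the coordinates of $\ell_\infty$. Those problems are governed by the girth of graphs. A spanner of size $M^{1+1/k}$ loses a factor $2k-1$, and the optimality of this bound is the open girth conjecture of Erd\H{o}s. Interpolation turns out to be governed instead by the number of paths of length $k$ between two vertices, a problem studied in \cite{FS,Conlon,BT}. This is why the loss is $k$ and why our bounds match unconditionally.

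Our lower bound for $\ell_\infty$ builds coordinates from graph distances after deleting edges, as is done in \cite{WZ}. The main work is the upper bound, in which both the slopes and the offsets of the pieces must serve labels at arbitrarily many scales. In the Euclidean case, the exponent $1+O(1/L^2)$ and the barrier $\sqrt2$ have known counterparts for spanners \cite{HIS,AZ}; see \cite{KP} for recent lower bounds in that setting.

\subsection{Connection to Neural Networks}
The GroupSort networks of Anil \emph{et al.} \cite{Anil} consist of a norm-constrained affine layer followed by layers that are nonexpansive for $\ell_\infty$. They are universal, and their Lipschitz constant is certified by construction. Our results determine how wide their first layer must be to fit $M$ samples with a given certificate.

\subsection{Outline}
Section~\ref{Sec:Prelim} fixes the notation and lists the graphs that we need. The results are stated in Section~\ref{Sec:Results}. Section~\ref{Sec:Algo} describes the algorithm, and Section~\ref{Sec:Examples} the datasets that show its optimality. The longer proofs are in the appendix.

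\section{Mathematical Preliminaries}\label{Sec:Prelim}
\subsection{Norms and Datasets}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$. For $u\neq v$, we fix a linear functional $g_{uv}$ such that
\[
\|g_{uv}\|_*=1,\qquad g_{uv}(v-u)=\|v-u\|,\qquad g_{vu}=-g_{uv}.
\]
A \emph{dataset} $\D$ is a finite set of pairs $(x_m,z_m)$ with distinct $x_m$. We always scale the labels so that $L_{\min}\leq1$ in \eqref{Eq:Lmin}.

\subsection{CPWL Functions}
As in \cite{NGBU}, a continuous function is CPWL if $\R^d$ is covered by finitely many closed sets with nonempty and disjoint interiors on each of which it is affine. The affine functions that occur are its \emph{pieces}. The set on which a piece is active need not be connected, so lower bounds on the number of pieces also apply to connected or convex linear regions.

For $L\geq1$, let $K(\D,L)$ be the least number of pieces of an $L$-Lipschitz CPWL interpolant of $\D$. We write $K_*(M,L)$ for its maximum over all dimensions, all norms, and all datasets with at most $M$ points. The same maximum for the $\ell_p$ norm alone is $K_p(M,L)$. Implied constants may depend on $L$ but never on $d$.

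\subsection{Extremal Graphs}
We use three published constructions. The girth of a graph is the length of its shortest cycle.
\begin{itemize}
\item[(G1)] For each $k\geq2$, there are $c>0$ and $\ell\in\mathbb N$ such that, for all large $M$, some graph with $M$ vertices and at least $cM^{1+1/k}$ edges has at most $\ell$ paths of length $k$ between any two vertices \cite{Conlon}.
\item[(G2)] For $k,M\geq2$, some graph with $M$ vertices and at least $M^{1+1/(2k)}/9$ edges has girth greater than $2k$ \cite[Section 15.3]{Matousek}.
\item[(G3)] For each prime power $q$ and odd $\kappa\geq3$, there is a $q$-regular bipartite graph on two copies of $\F_q^\kappa$ with girth at least $\kappa+5$. Its edges $(a,b)$ are the solutions of a system of equations of the form $b_i-a_i=a_jb_{j'}$ \cite{LU}.
\end{itemize}

\section{The Trade-Off Between Sparsity and Stability}\label{Sec:Results}
We first turn the problem into a covering problem. An affine function $\ell$ \emph{separates} the ordered pair $(i,j)$, where $i=j$ is allowed, if
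\[
\ell(x_i)\geq z_i\quad\text{and}\quad\ell(x_j)\leq z_j.
\]
Its linear part $\gamma$ then satisfies
\begin{equation}\label{Eq:Slope}
\gamma(x_i-x_j)\geq z_i-z_j.
\end{equation}

\begin{proposition}\label{Prop:Sep}
The number $K(\D,L)$ is the least size of a family of $L$-Lipschitz affine functions that separates every ordered pair. In particular, $K_*(M,1)\leq M^2$.
\end{proposition}
This is a finite form of the max--min representation of CPWL functions \cite{Ovchinnikov}. See Appendix~\ref{App:Sep} for the proof.

\subsection{Arbitrary Norms}
\begin{theorem}\label{Thm:Main}
Let $L\geq1$ and let $k$ be the largest odd integer with $k\leq L$. For all $M\geq2$,
\[
c_L\,M^{1+1/k}\leq K_\infty(M,L)\leq K_*(M,L)\leq Ck^8M^{1+1/k},
\]
where $C$ is an absolute constant and $c_L>0$ depends only on $L$.
\end{theorem}
The upper bound is derived in Section~\ref{Sec:Algo} and the lower bound in Section~\ref{Sec:Linf}. Both arguments also allow $L$ to grow with $M$.

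\begin{corollary}\label{Cor:Price}
For each fixed $p\geq9$, the infimum of the factors $L$ for which $K_*(M,L)\leq M(\log M)^p$ is $\Theta(\log M/\log\log M)$. The same holds for $K_\infty$.
\end{corollary}

\subsection{The Euclidean Norm}
\begin{theorem}\label{Thm:Euclid}
For the Euclidean norm, the following bounds hold.
\begin{enumerate}
\item If $1\leq L<\sqrt2$, then $K_2(M,L)=\Theta(M^2)$.
\item If $L>\sqrt2$, then $K_2(M,L)=O(M^{2-c})$ for some $c=c(L)>0$.
\item If $k\geq2$ is an integer and $L>\sqrt{4k+1}$, then $K_2(M,L)=O(M^{1+1/k})$.
\item For every $L\geq1$, there is $c=c(L)>0$ such that $K_2(M,L)\geq M\exp((\log M)^c)$ for all large $M$.
\end{enumerate}
\end{theorem}
Item 1 is proved in Section~\ref{Sec:L2}, and the other items in Appendix~\ref{App:Euclid}.

\begin{theorem}\label{Thm:Low}
Every dataset of $M$ points in the Euclidean plane satisfies $K(\D,1)=O(M)$. Some datasets of $M$ points in Euclidean $\R^3$ satisfy $K(\D,1)\geq\lfloor M^2/4\rfloor$.
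\end{theorem}
The planar bound is proved in Appendix~\ref{App:Low}. The datasets in $\R^3$ are given in Section~\ref{Sec:L2}.

\subsection{Connection to Neural Networks}
Consider the networks
\begin{equation}\label{Eq:Net}
f(x)=\Psi(Wx+b),
\end{equation}
where each row of $W$ has dual norm at most $L$ and $\Psi$ is $1$-Lipschitz for $\ell_\infty$. This class contains the universal architecture of \cite{Anil}, with no restriction on its later layers.

\begin{proposition}
Theorems~\ref{Thm:Main}--\ref{Thm:Low} remain true, with the lower bounds divided by two, if $K(\D,L)$ is replaced by the least number of rows of $W$ in a network \eqref{Eq:Net} that interpolates $\D$.
\end{proposition}
\begin{proof}
The max--min formula \eqref{Eq:MaxMin} below is of the form \eqref{Eq:Net}, with one row per piece, and GroupSort layers can compute its maxima and minima. Conversely, if \eqref{Eq:Net} interpolates $\D$, then $\|W(x_i-x_j)\|_\infty\geq z_i-z_j$. Hence every pair satisfies \eqref{Eq:Slope} for some row $\gamma$ of $W$ or of $-W$. This is the only property used in our lower bounds.
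\end{proof}

\section{Finding a Sparse CPWL Interpolant}\label{Sec:Algo}
Sort the labels and split the data points into an upper half $A$ and a lower half $B$. Choose a level $h$ between the labels of the two halves, and give each point $v$ the \emph{radius} $r_v=|z_v-h|$. Then
\begin{equation}\label{Eq:Balls}
\|a-b\|\geq r_a+r_b\qquad(a\in A,\ b\in B).
\end{equation}

A \emph{cut} is a pair $(g,\tau)$ with $\|g\|_*\leq1$ and $\tau\in\R$. A point $v$ is \emph{low} for this cut if $g(v)+r_v/L\leq\tau$, and \emph{high} if $g(v)-r_v/L\geq\tau$. The cut \emph{splits} $(a,b)\in A\times B$ if one of the two points is low and the other is high. In that case, one of the two $L$-Lipschitz functions
\begin{equation}\label{Eq:Pieces}
x\mapsto h\pm L\,(g(x)-\tau)
\end{equation}
separates $(a,b)$.

\begin{lemma}\label{Lem:Rec}
Let $0<\theta\leq1$. Suppose that, whenever $A$ and $B$ are disjoint and satisfy \eqref{Eq:Balls}, all of $A\times B$ can be split by $C(|A|+|B|)^{1+\theta}$ cuts. Then $K(\D,L)\leq M+(6C/\theta)M^{1+\theta}$ for every dataset of $M$ points.
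\end{lemma}
\begin{proof}
The $M$ constant functions $z_i$ separate all pairs with $z_i\leq z_j$. For the other pairs, use \eqref{Eq:Pieces} and recurse inside $A$ and $B$. The sets at depth $s$ are disjoint and have at most $(2/3)^sM$ points each. They contribute at most $2C(2/3)^{s\theta}M^{1+\theta}$ functions. Finally, $\sum_{s\geq0}(2/3)^{s\theta}\leq3/\theta$.
\end{proof}

For distinct $u,v\in A\cup B$, let $[u,v;s]$ denote the cut $(g_{uv},g_{uv}(u)+s)$. We call $[u,v;r_u/L]$ and $[v,u;r_v/L]$ the \emph{tangent cuts} of $\{u,v\}$.

Now let $L=k\geq3$ be odd and put $D=\|u-v\|$. The \emph{bundle} $\B(u,v)$ consists of the cuts
\begin{align}
&[u,v;\ mD/n\pm r_u/k], && 1\leq n\leq k,\quad 0\leq m\leq n,\label{Eq:Exact}\\
&[u,v;\ mD/k^3], && 0\leq m\leq k^3,\label{Eq:Grid}
\end{align}
together with the same cuts with $u$ and $v$ exchanged. It has $O(k^3)$ elements and contains the tangent cuts. We set $\B(u,u)=\emptyset$. A bundle splits a pair if one of its cuts does.

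The \emph{greedy algorithm} starts with all pairs of $A\times B$. It repeatedly selects a bundle that splits the largest number of remaining pairs, and removes these pairs.

\begin{theorem}\label{Thm:Algo}
Let $L=k\geq3$ be odd and let $M=|A|+|B|$. For every norm, the greedy algorithm stops after at most $8k^4M^{1+1/k}$ selections.
\end{theorem}
The proof is in Appendix~\ref{App:Algo}. With Lemma~\ref{Lem:Rec}, this gives the upper bound of Theorem~\ref{Thm:Main} for $k\geq3$. The case $k=1$ is in Proposition~\ref{Prop:Sep}.

Given the functionals $g_{uv}$, the algorithm uses polynomially many arithmetic operations. For $\ell_\infty$, one may take each $g_{uv}$ to be a signed coordinate. Every piece of the resulting model then depends on a single input feature.

\section{Extremal Examples and Discussions}\label{Sec:Examples}
\subsection{Examples for the Maximum Norm}\label{Sec:Linf}
\begin{lemma}\label{Lem:Lower}
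Let $k$ be odd and $1\leq L<k+2$. Let $G$ be a bipartite graph with classes $A,B$, at most $M$ vertices, and edge set $E$. For $(a,b)\in A\times B$, let $F_{ab}$ be the set of edges that lie on a path of length at most $k$ from $a$ to $b$. If $|F_{ab}|\leq N$ for all $(a,b)$, then
\[
K_\infty(M,L)\geq\left(\frac1L-\frac1{k+2}\right)\frac{|E|}{N}.
\]
\end{lemma}
\begin{proof}
Map each vertex $v$ to the point $x_v\in\R^{A\times B}$ with coordinates
\[
(x_v)_{ab}=\min\left\{1,\ \frac{\dist_{G\setminus F_{ab}}(b,v)}{k+2}\right\}.
\]
Use the label $1$ on $A$ and the label $0$ on $B$. By parity, every path from $a$ to $b$ in $G\setminus F_{ab}$ has length at least $k+2$. Hence $\|x_a-x_b\|_\infty=1$ and $L_{\min}=1$.

The coordinate $ab$ changes by at most $1$ along an edge of $F_{ab}$, and by at most $1/(k+2)$ along any other edge. If $\|\gamma\|_1\leq L$ and an edge $e$, viewed as a pair in $A\times B$, satisfies \eqref{Eq:Slope}, then
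\[
1\leq\frac{L}{k+2}+\sum_{(a,b):\,e\in F_{ab}}|\gamma_{ab}|.
\]
If $t$ edges do so, summation gives $t\,(1-L/(k+2))\leq LN$. Every edge must be separated, so the claim follows from Proposition~\ref{Prop:Sep}.
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem~\ref{Thm:Main}]
We may assume that $M$ is large. For $k=1$, apply Lemma~\ref{Lem:Lower} to a balanced complete bipartite graph, with $N=1$.

For $k\geq3$, start from (G1). Keep a bipartite subgraph with at least half of the edges, and repeatedly delete vertices of degree less than $cM^{1/k}/4$. At least $cM^{1+1/k}/4$ edges remain. Suppose that $\ell+1$ paths of some length $j<k$ join $a$ to $b$. As the minimum degree is large, some path of length $k-j$ starts at $b$ and otherwise avoids them. Appending it gives $\ell+1$ paths of length $k$ with the same ends, contrary to (G1). Lemma~\ref{Lem:Lower} therefore applies with $N=k^2\ell$.
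\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Price}]
For the upper bound, use Theorem~\ref{Thm:Main} with the least odd $k\geq\log M/\log\log M$. For the lower bound, apply Lemma~\ref{Lem:Lower} with $L=N=k\geq3$ to a bipartite subgraph of (G2) with at least half of the edges. This gives $K_\infty(M,k)\geq M^{1+1/(2k)}/(18k^3)$. For large $M$, this exceeds $M(\log M)^p$ whenever $k\leq\log M/((2p+8)\log\log M)$.
\end{proof}

\subsection{Examples for the Euclidean Norm}\label{Sec:L2}
Let $e_i,e'_j$, $1\leq i,j\leq\lfloor M/2\rfloor$, be orthonormal vectors. Give the label $1$ to the points $e_i/\sqrt2$ and the label $0$ to the points $e'_j/\sqrt2$. Condition \eqref{Eq:Slope} reads $\gamma(e_i)-\gamma(e'_j)\geq\sqrt2$. If $\|\gamma\|_2\leq L<\sqrt2$, both terms have absolute value at least $\sqrt2-L$. At most $L^2/(\sqrt2-L)^2$ coordinates of $\gamma$ are that large, so each piece separates $O(1)$ of these pairs. This proves Item~1 of Theorem~\ref{Thm:Euclid}.

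In $\R^3$, place $\lfloor M/2\rfloor$ points $b$ with label $0$ on the horizontal unit circle. Place $\lceil M/2\rceil$ points $a=(0,0,s)$, $s>0$, with labels $\sqrt{1+s^2}$, on its axis. Then $L_{\min}=1$ and $z_a-z_b=\|a-b\|_2$ for every pair $(a,b)$. For $L=1$, condition \eqref{Eq:Slope} forces the gradient to be $(a-b)/\|a-b\|_2$. These $\lfloor M^2/4\rfloor$ vectors are distinct, which proves the second part of Theorem~\ref{Thm:Low}.

\subsection{Limitations}
Theorem~\ref{Thm:Main} is a worst-case statement, and its extremal datasets have dimension up to $M^2/4$. Some growth of the dimension is unavoidable: for fixed $d$ and $L>1$, polyhedral approximation of the cones in McShane's formula gives $O_{d,L}(M)$ pieces. Our upper bounds count affine pieces and not the connected components of their regions. Finally, Theorem~\ref{Thm:Euclid} does not determine the Euclidean exponent for $L\geq\sqrt2$.

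\section{Conclusion}
Sparsity and stability are compatible on the line, but not in high dimension. We have found the exact order of their worst-case trade-off for every loss factor $L$, together with an algorithm that attains it in every normed space. Relaxing the Lipschitz constraint lowers the exponent only when $L$ reaches an odd integer. The corresponding exponent for the Euclidean norm is the main question that we leave open.

\appendix
\section{Proof of Proposition~\ref{Prop:Sep}}\label{App:Sep}
If $\ell_{ij}$ separates $(i,j)$ for all $i,j$, set
\begin{equation}\label{Eq:MaxMin}
f=\max_i\min_j\ell_{ij}.
\end{equation}
Then $z_m\leq\min_j\ell_{mj}(x_m)\leq f(x_m)\leq\max_i\ell_{im}(x_m)\leq z_m$. The function $f$ is $L$-Lipschitz, and its pieces are among the $\ell_{ij}$.

Conversely, let $f$ be an $L$-Lipschitz CPWL interpolant. Its pieces are $L$-Lipschitz, and a piece that is active at $x_i$ separates $(i,i)$. For $i\neq j$, the piecewise-linear function
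\[
\varphi(s)=f((1-s)x_i+sx_j)-(1-s)z_i-sz_j,\qquad0\leq s\leq1,
\]
vanishes at $0$ and $1$. One of its segments has nonpositive slope and contains a zero of $\varphi$. Indeed, take the first segment if its slope is nonpositive, and otherwise the segment that arrives at the first positive zero. The line through this segment is nonnegative at $0$ and nonpositive at $1$. The corresponding piece of $f$ thus separates $(i,j)$.

Lastly, $z_j+g_{x_jx_i}(\cdot-x_j)$ separates $(i,j)$ for $i\neq j$, and a constant separates $(i,i)$. Hence $K_*(M,1)\leq M^2$.\qed

\section{Proof of Theorem~\ref{Thm:Algo}}\label{App:Algo}
We view the remaining pairs as the edges of a bipartite graph. If no bundle splits many edges, we produce many walks of a special kind, and we show that only few of them can share their endpoints. This bounds the number of edges.

Let $v_0,\ldots,v_k$ be a walk with $v_0\in A$. We call it
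\begin{itemize}
\item \emph{monotone} if $r_{v_0}\geq r_{v_2}\geq\cdots$ and $r_{v_1}\leq r_{v_3}\leq\cdots$;
\item \emph{clean} if, for all $i<j$, the bundle $\B(v_i,v_j)$ splits neither the edge $v_{i-1}v_i$ (if $i>0$) nor the edge $v_jv_{j+1}$ (if $j<k$).
\end{itemize}
A walk of any length is \emph{caught} if the bundle of its endpoints splits one of its edges. By \eqref{Eq:Balls}, every single edge is caught by its tangent cuts. We also record that, if $\B(u,v)$ does not split the edge $uu'$ and $u\neq v$, then
\begin{equation}\label{Eq:Tangent}
g_{uv}(u'-u)<\frac{r_u+r_{u'}}{L}.
\end{equation}
Indeed, $u$ is low for $[u,v;r_u/L]$, so $u'$ is not high.

The next lemma holds for any $L\geq1$ and any bundles $\B(u,v)=\B(v,u)$ that contain the tangent cuts. We shall use it again in the Euclidean case. Inequality \eqref{Eq:Density} has the form of the Bukh--Tait bound for theta graphs \cite{BT}, but we do not need that result.

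\begin{lemma}\label{Lem:Count}
Let $k\geq2$. Suppose that every subwalk of positive length of every clean monotone walk of length $k$ is caught. Then the greedy algorithm makes at most $8k^4M^{1+1/k}$ selections.
\end{lemma}
\begin{proof}
Let $E\subseteq A\times B$ be nonempty, and let $t\geq1$ be the largest number of edges of $E$ that are split by one bundle. We claim that
\begin{equation}\label{Eq:Density}
|E|\leq\Lambda\,t^{1-1/k},\qquad\Lambda=8k^3M^{1+1/k}.
\end{equation}
Since $|E|\leq M^2$, we may assume that $t\leq M$. Put $\Delta=\lfloor|E|/(2kM)\rfloor$. If $\Delta<4k^2t$, then $|E|\leq8k^3Mt$ and \eqref{Eq:Density} follows. Assume therefore that $\Delta\geq4k^2t$.

{\bf Many clean walks.} List the neighbors of each vertex in order of increasing radius. Consider the walks $v_0,\ldots,v_k$ in $E$ with $v_0\in A$ and the following property for $0<i<k$. In the list of $v_i$, the vertex $v_{i+1}$ lies between $1$ and $\Delta$ places before $v_{i-1}$ if $i$ is odd, and between $1$ and $\Delta$ places after it if $i$ is even. All these walks are monotone.

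For fixed values of the $k-1$ shifts, each step is an injective partial map on $E$ that is undefined on at most $M\Delta$ edges. The number of walks is thus at least
\[
(|E|-kM\Delta)\Delta^{k-1}\geq\tfrac12|E|\Delta^{k-1}.
\]
In such a walk, each edge leaves at most $\Delta$ choices for the next edge and at most $\Delta$ for the previous one. Cleanness consists of fewer than $k^2$ conditions. To violate a given one, choose the subwalk $v_i,\ldots,v_j$, then the split edge next to it, then the other edges. This gives at most $|E|\,t\,\Delta^{k-2}$ walks. Hence at least $|E|\Delta^{k-1}/4\geq M\Delta^k$ of our walks are clean.

{\bf Few walks with given ends.} Let $P_n$ be the largest number of walks in $E$ of length $n$, with prescribed first and last vertices, all of whose subwalks of positive length are caught. Then $P_0=P_1=1$. Such a walk contains one of at most $t$ edges that are determined by its ends. The direction in which this edge is traversed is determined by its position. Therefore,
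\[
P_n\leq t\sum_{i=0}^{n-1}P_iP_{n-1-i}.
\]
By induction, $P_n\leq C_nt^{n-1}$ for $n\geq1$, where $C_n\leq4^n$ is the Catalan number. It follows that $M\Delta^k\leq M^24^kt^{k-1}$, that is, $\Delta\leq4M^{1/k}t^{1-1/k}$. As $|E|\leq4kM\Delta$, this proves \eqref{Eq:Density}.

{\bf Number of selections.} When $e$ edges remain, \eqref{Eq:Density} shows that the next selection removes at least $\max\{1,(e/\Lambda)^{k/(k-1)}\}$ of them. We share the unit cost of each selection equally among the edges that it removes. The total cost is then at most
\[
\int_0^\infty\min\left\{1,(\Lambda/e)^{k/(k-1)}\right\}\mathrm de=k\Lambda.\qedhere
\]
\end{proof}

Theorem~\ref{Thm:Algo} follows from Lemma~\ref{Lem:Count} and the next lemma, which is where the parity of $k$ matters.

\begin{lemma}
Let $L=k\geq3$ be odd, and define the bundles by \eqref{Eq:Exact} and \eqref{Eq:Grid}. Then every subwalk of positive length of a clean monotone walk $v_0,\ldots,v_k$ is caught.
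\end{lemma}
\begin{proof}
Consider $v_i,\ldots,v_j$ with $n=j-i\geq2$, and put $D=\|v_j-v_i\|$. Remove the first edge if $v_i\in B$, and the last edge if $v_j\in A$. Let $c\in\{0,1,2\}$ be the number of removed edges. Since $v_0\in A$ and $v_k\in B$, we have $n\leq k-c$.

What remains is a walk from some $a\in A$ to some $b\in B$. By monotonicity, $r_a$ and $r_b$ are the largest radii on their respective sides among $v_i,\ldots,v_j$. Put $\sigma=r_a+r_b$, so that $\sigma\leq\|a-b\|$. The bundle $\B(a,b)$ does not split the removed edges. Applying \eqref{Eq:Tangent} at $a$ and at $b$, with $g_{ba}=-g_{ab}$, we get
\begin{equation}\label{Eq:Core}
D\geq g_{ab}(v_j-v_i)\geq\|a-b\|-\frac{r_a+r_{v_i}}{k}\,\mathbf 1_{v_i\in B}-\frac{r_b+r_{v_j}}{k}\,\mathbf 1_{v_j\in A}.
\end{equation}
Thus $D\geq(1-c/k)\|a-b\|>0$ and $D/n\geq\sigma/k$.

If $c\leq1$, let $u$ be an end of the subwalk from which no edge was removed, so that $u\in\{a,b\}$. If $c=2$, let $u$ be either end. Write the subwalk as $u=u_0,\ldots,u_n=v$. Let $m\geq1$ be the first index with $g_{uv}(u_m-u)\geq mD/n$; the index $n$ has this property. Then $g_{uv}(u_{m-1}-u)\leq(m-1)D/n$. Hence $[u,v;s]$ splits the edge $u_{m-1}u_m$ whenever
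\begin{equation}\label{Eq:Window}
\frac{(m-1)D}{n}+\frac{r_{u_{m-1}}}{k}\leq s\leq\frac{mD}{n}-\frac{r_{u_m}}{k}.
\end{equation}

{\bf Case $c\leq1$.} Along the subwalk, the radii on the side of $u$ are at most $r_u$, and those on the other side are at most $\sigma-r_u$. If $u_{m-1}$ is on the side of $u$, take $s=(m-1)D/n+r_u/k$. Otherwise, take $s=mD/n-r_u/k$. Since $D/n\geq\sigma/k$, this value satisfies \eqref{Eq:Window}, and the cut belongs to \eqref{Eq:Exact}.

{\bf Case $c=2$.} The two ends lie on opposite sides, so $D\geq r_{v_i}+r_{v_j}$ by \eqref{Eq:Balls}. By \eqref{Eq:Core}, we also have $kD\geq(k-1)\sigma-r_{v_i}-r_{v_j}$. Adding these inequalities gives $(k+1)D\geq(k-1)\sigma$. The interval \eqref{Eq:Window} lies in $[0,D]$ and has length at least
\[
\frac Dn-\frac\sigma k\geq\frac D{k-2}-\frac{(k+1)D}{k(k-1)}=\frac{2D}{k(k-1)(k-2)}\geq\frac D{k^3}.
\]
It therefore contains one of the values in \eqref{Eq:Grid}.
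\end{proof}

\section{Proof of Theorem~\ref{Thm:Euclid}}\label{App:Euclid}
In this appendix, $\|\cdot\|$ is the Euclidean norm.

\subsection{Item 2}
Fix an integer $s$ with $\eta=1/L+\sqrt{2/s}<1/\sqrt2$. Let $A,B$ satisfy \eqref{Eq:Balls} with $|A|+|B|=M$. Let $E\subseteq A\times B$ have $pM^2>0$ edges, and let $t$ be the largest number of them that are split by one cut. We show that
\begin{equation}\label{Eq:Dense}
t\geq p^{s^2}M/(2s^2).
\end{equation}

By two applications of Jensen's inequality, at least $p^{s^2}M^{2s}$ tuples $(a_1,\ldots,a_s,b_1,\ldots,b_s)$, with repetitions allowed, have all pairs $(a_i,b_j)$ in $E$. For such a tuple, put $S_{ij}=\sum_{j'\neq j}(b_{j'}-a_i)$. If $S_{ij}\neq0$, consider the cut $(g,g(a_i)+r_{a_i}/L)$ with $g=\langle\cdot,S_{ij}\rangle/\|S_{ij}\|$. It does not depend on $b_j$, so it splits $(a_i,b_j)$ for at most $tM^{2s-1}$ tuples. The same holds with the two sides exchanged.

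If \eqref{Eq:Dense} fails, some tuple avoids all $2s^2$ of these events. By \eqref{Eq:Balls}, it satisfies
\[
\langle b_j-a_i,S_{ij}\rangle\leq\|b_j-a_i\|\,\|S_{ij}\|/L\qquad\text{for all }i,j,
\]
together with the symmetric inequalities. Let $\bar a,\bar b$ be the means of the $a_i$ and of the $b_j$. Put $\mu_i=\|\bar b-a_i\|$ and $\rho_i^2=s^{-1}\sum_j\|b_j-a_i\|^2$. Using $\|S_{ij}\|\leq s\mu_i+\|b_j-a_i\|$, we find
\[
s^2\mu_i^2=\sum_j\left(\|b_j-a_i\|^2+\langle b_j-a_i,S_{ij}\rangle\right)\leq2s\rho_i^2+s^2\rho_i\mu_i/L.
\]
Hence $\mu_i\leq\eta\rho_i$, and likewise for the $b_j$. The positive number $V=s^{-2}\sum_{i,j}\|a_i-b_j\|^2$ then satisfies
\[
V+\|\bar a-\bar b\|^2=\frac1s\sum_i\|a_i-\bar b\|^2+\frac1s\sum_j\|b_j-\bar a\|^2\leq2\eta^2V<V.
\]
This contradiction proves \eqref{Eq:Dense}.

Put $c=1/(s^2+1)$. While at least $M^{2-c}$ edges remain, one cut removes at least $M^c/(2s^2)$ of them. We split the last edges one at a time. In total, $O(M^{2-c})$ cuts suffice, and Lemma~\ref{Lem:Rec} concludes the proof.\qed

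\subsection{Item 3}
Put $\beta=\sqrt{(L^2-1)/k}-1>1$ and fix an integer $T>k\beta/(\beta-1)$. Let $\B(u,v)$ consist of the two tangent cuts and of the cuts $[u,v;m\|u-v\|/T]$ and $[v,u;m\|u-v\|/T]$, $0\leq m\leq T$. By Lemmas~\ref{Lem:Rec} and \ref{Lem:Count}, it suffices to show that a subwalk $u_0,\ldots,u_n$ of a clean walk, with $1\leq n\leq k$, is caught.

Let $\lambda_m=\|u_m-u_{m-1}\|$, $S_m=\lambda_1+\cdots+\lambda_m$, and $D_m=\|u_m-u_0\|$. By \eqref{Eq:Balls} and \eqref{Eq:Tangent},
\[
\langle u_m-u_{m-1},u_0-u_{m-1}\rangle\leq\lambda_mD_{m-1}/L,
\]
which also holds if $D_{m-1}=0$. Consequently,
\[
D_m^2\geq(D_{m-1}-\lambda_m/L)^2+(1-L^{-2})\lambda_m^2.
\]
In particular, $D_m\geq D_{m-1}-\lambda_m/L$. These two inequalities give
\[
(D_m+S_m/L)^2\geq(D_{m-1}+S_{m-1}/L)^2+(1-L^{-2})\lambda_m^2.
\]
Summing over $m$ and using $\sum_m\lambda_m^2\geq S_n^2/k$, we obtain $D_n\geq\beta S_n/L>0$.

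Let $g=g_{u_0u_n}$. Consider the $n+1$ open intervals with centers $g(u_m)$ and radii $r_{u_m}/L$. Their intersections with $[g(u_0),g(u_n)]$ have total length at most
\[
\frac1L\sum_{m=1}^n(r_{u_{m-1}}+r_{u_m})\leq\frac{S_n}L\leq\frac{D_n}\beta.
\]
They thus contain at most $T/\beta+k+1<T+1$ of the equally spaced thresholds. For any remaining threshold, $u_0$ is low, $u_n$ is high, and every $u_m$ is low or high. This cut splits an edge of the subwalk.\qed

\subsection{Item 4}
We construct graphs of large degree whose edges are nearly orthogonal vectors. Homology covers, as in \cite{AGS,Ostrovskii}, give high-girth graphs that embed well, but their size is exponential in the degree. We shrink such a cover by recording only low-degree information, in the spirit of the short code \cite{Short}. The Fourier hashing in Step~1 is a device from \cite{Gopalan}.

\begin{lemma}\label{Lem:Kernel}
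Let $\lambda\in(1/2,1)$, $\varepsilon>0$, and $g\in\mathbb N$. There are constants $C,s$ with the following property. For each $m\geq1$, there are a connected $2^m$-regular bipartite graph $G$, with girth at least $g$ and at most $\exp(Cm^s)$ vertices, and unit vectors $x_v$ such that
\[
\left|\langle x_u,x_v\rangle-\lambda^{\dist_G(u,v)}\right|\leq\varepsilon\qquad\text{for all vertices }u,v.
\]
\end{lemma}
\begin{proof}
Let $\rho=2^p\geq g$ be large, and put $s=4p+5$ and $R=2^s=32\rho^4$. Let $G_0$ be the graph (G3) with $q=2^m$ and $\kappa=2\rho+1$. Identify each vertex class with $\F_2^n$, $n=\kappa m$, and orient the edges from the first class to the second. The edge set $E_0\subseteq\F_2^{2n}$ is the common zero set of polynomials of degree at most $2$ over $\F_2$.

For $e,\xi\in\F_2^{2n}$, put $\chi_e(\xi)=(-1)^{e\cdot\xi}$. For $c:\F_2^{2n}\to\mathbb Z$, put $\hat c=\sum_ec(e)\chi_e$. Let $\Gamma$ be the additive group of the functions $\hat c$ modulo $R$. Regarding $\xi_i$ as $0$ or $1$, we have $\chi_e(\xi)=\prod_{i:e_i=1}(1-2\xi_i)$. Modulo $2^s$, this is a polynomial of degree less than $s$. Hence $|\Gamma|\leq R^{(2n+1)^s}$.

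On $V(G_0)\times\Gamma$, join $(a,F)$ to $(b,F+\chi_e)$ for every $e=(a,b)\in E_0$ and $F\in\Gamma$. Let $G$ be a connected component, and write its vertices as $v=(\pi_v,F_v)$. It covers a component of $G_0$, so it has the required degree, girth, and size. Let $F_{uv}$ be the representative of $F_v-F_u$ with values in $(-R/2,R/2]$. With $\E$ denoting the average over $\xi$, we claim that
\begin{equation}\label{Eq:Local}
\begin{aligned}
\dist_G(u,v)\leq\rho&\ \Longrightarrow\ \E F_{uv}^2=\dist_G(u,v)\text{ and }|F_{uv}|\leq\rho,\\
\dist_G(u,v)>\rho&\ \Longrightarrow\ \E F_{uv}^2>\rho.
\end{aligned}
\end{equation}
A path of length at most $\rho$ projects to a path of $G_0$. The function $F_{uv}$ is then a signed sum of distinct characters, which gives the first line.

For the second line, assume that $\E F_{uv}^2\leq\rho$. A walk from $u$ to $v$ projects to an integer unit flow $c$ on $E_0$ from $\pi_u$ to $\pi_v$ (a circulation if $\pi_u=\pi_v$), and $\hat c\equiv F_{uv}\pmod R$. We replace $c$ by a short path in three steps.

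{\bf Step 1: $F_{uv}=\hat c'$ for an integer-valued $c'$.} Let $c'$ be obtained by rounding the Fourier coefficients of $F_{uv}$ to nearest integers. Rounding a number $y$ gives an integer of modulus at most $4y^2$, so $\sum_e|c'(e)|\leq4\rho$. The function $H=F_{uv}-\hat c'=\sum_eh_e\chi_e$ satisfies
\[
|h_e|\leq1/2,\qquad\nu:=\sum_eh_e^2\leq\rho,\qquad|H|\leq R/2+4\rho.
\]
Choose $\xi_0,\ldots,\xi_s$ independently and uniformly. The function $y\mapsto H(\xi_0+\sum_{i=1}^sy_i\xi_i)$ on $\F_2^s$ has the Fourier coefficients
\[
Y_w=\sum_{e:\,(e\cdot\xi_i)_{i=1}^s=w}h_e\chi_e(\xi_0),\qquad w\in\F_2^s.
\]
They are integers, because $H$ is an integer combination of characters plus $2^s$ times an integer-valued function. Hence $\sum_wY_w^2\leq\sum_wY_w^4$.

The expectation of the left side is $\nu$. On the right side, only quadruples with $e_1+e_2+e_3+e_4=0$ contribute. Such a quadruple has one, two, or four distinct members, and they share the same $w$ with probability $1$, $R^{-1}$, or $R^{-2}$, respectively. The sum of $h_{e_1}h_{e_2}h_{e_3}h_{e_4}$ over all these quadruples is $\E H^4$, and the terms of the first two kinds are nonnegative. Thus
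\[
\nu\leq\sum_eh_e^4+\frac{3\nu^2}R+\frac{\E H^4}{R^2}\leq\nu\left(\frac14+\frac{3\rho}R+\Big(\frac12+\frac{4\rho}R\Big)^2\right).
\]
The last factor is less than $1$, so $\nu=0$. In particular, $\sum_ec'(e)^2\leq\rho$.

{\bf Step 2: $c'$ is supported on $E_0$.} Regard $e$ as a vector in $\{0,1\}^{2n}$. We know that $\sum_e(c-c')(e)\chi_e(\xi)\equiv0\pmod{2^s}$ for every $\xi$. Expanding the identity $\prod_{i\in J}(1-(-1)^{e_i})=2^{|J|}\prod_{i\in J}e_i$, we deduce that
\begin{equation}\label{Eq:Moments}
\sum_e(c-c')(e)P(e)\equiv0\pmod{2^{p+1}}
\end{equation}
for every integer polynomial $P$ of degree at most $3p+2$.

Suppose that $Z=\operatorname{supp}(c')\setminus E_0$ is nonempty. It has at most $2^p$ elements. Repeatedly choose a coordinate that is not constant on the current set, and keep the smaller part. This yields $e_0\in Z$ and a product $I$ of at most $p$ factors $e_i$ or $1-e_i$ that equals $1$ at $e_0$ and $0$ elsewhere on $Z$. Some integer polynomial $Q$ of degree at most $2$ is even on $E_0$ and odd at $e_0$. With $P=IQ^{p+1}$, relation \eqref{Eq:Moments} shows that $2^{p+1}$ divides $c'(e_0)$. This is impossible, since $0<|c'(e_0)|\leq\rho$.

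{\bf Step 3: $c'$ is a path.} For $\xi=(\xi',0)$, the value $\hat c(\xi)$ is the Fourier sum of the net outflows $\sum_bc(a,b)$, so $|\hat c(\xi)|\leq2$. Also, $|\hat c'|\leq\rho$. These two integers are congruent modulo $R$, hence equal. Thus $c$ and $c'$ have the same net flow at each vertex of the first class. Taking $\xi=(0,\xi')$ gives the same for the second class.

The support of $c'$ has at most $\rho$ edges, so it is a forest. Therefore, $c'$ is the unit flow along a path from $\pi_u$ to $\pi_v$ of length at most $\rho$, possibly zero. The lift of this path from $u$ ends at $(\pi_v,F_u+\hat c')=v$. This proves \eqref{Eq:Local}.

{\bf Embedding.} Put $y_v=\frac R{2\pi}\exp(2\pi\mathrm iF_v/R)$, a vector in the $L_2$ space of the uniform probability on $\F_2^{2n}$. Then
\[
\|y_u-y_v\|^2=(R/\pi)^2\,\E\sin^2(\pi F_{uv}/R).
\]
By \eqref{Eq:Local}, this differs from $\dist_G(u,v)$ by at most $\pi^2\rho^3/(3R^2)\leq\rho^{-5}$ if $\dist_G(u,v)\leq\rho$. Otherwise, it is at least $4\rho/\pi^2$. The Gaussian kernel is positive definite, so there are unit vectors with $\langle x_u,x_v\rangle=\lambda^{\|y_u-y_v\|^2}$. It suffices to choose $\rho$ so that $\max\{\rho^{-5},\lambda^{4\rho/\pi^2}\}\leq\varepsilon$.
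\end{proof}

\begin{proof}[Proof of Item 4]
Put $\delta=1/(4L^2)$, $\lambda=1-\delta$, and $\varepsilon=\delta^2/8$. Choose $J$ with $\lambda^J\leq\varepsilon$, and apply Lemma~\ref{Lem:Kernel} with $g=2J+6$. Label the points $x_v/\sqrt\delta$ by $1$ on one vertex class and by $0$ on the other. Distinct points have squared distance at least $(2\delta-2\varepsilon)/\delta\geq1$, so $L_{\min}\leq1$. The vector $d_e=(x_a-x_b)/\sqrt\delta$ of an edge $e=(a,b)$ satisfies $\|d_e\|^2\leq3$.

Let $e\neq e'$ be edges whose closest endpoints are at distance $j$. If $j\leq J$, the girth forces the four distances between their endpoints to be $j,j+1,j+1,j+2$. The alternating sum of the corresponding powers of $\lambda$ is then $\pm\lambda^j\delta^2$. If $j>J$, each of these powers is at most $\varepsilon$. In both cases,
\[
|\langle d_e,d_{e'}\rangle|\leq(\delta^2+8\varepsilon)/\delta=2\delta.
\]

Given a large $M$, take the largest $m$ with $\exp(Cm^s)\leq M$. Place copies of this dataset in mutually orthogonal subspaces, so as to have between $M/2$ and $M$ points. The bounds on $L_{\min}$ and on the $d_e$ are preserved, and there are at least $2^mM/4$ edges. If $\|\gamma\|\leq L$ and \eqref{Eq:Slope} holds for $t$ edges, then, summing over these edges,
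\[
t^2\leq L^2\Big\|\sum_ed_e\Big\|^2\leq L^2(3t+2\delta t^2)=3L^2t+t^2/2.
\]
Thus $t\leq6L^2$, and $K_2(M,L)\geq2^mM/(24L^2)$. The claim follows with any $c<1/s$.
\end{proof}

\section{Proof of the Planar Bound in Theorem~\ref{Thm:Low}}\label{App:Low}
Assume first that $L_{\min}<1$. Add the four points $(\pm R,0)$ and $(0,\pm R)$ with label $0$, where $R$ is large enough to keep $L_{\min}<1$. The function $U(x)=\min_i(z_i+\|x-x_i\|_2)$ is a $1$-Lipschitz interpolant.

The sets on which each term attains the minimum form an additively weighted Voronoi diagram. This diagram has $O(M)$ edges, which are straight or hyperbolic arcs \cite{Sharir}. As $L_{\min}<1$, each $x_i$ is interior to its cell. Moreover, by the triangle inequality, the segment from $x_i$ to a point of its cell lies in the interior of that cell, except possibly for its far end. For large $R$, the cells of the original points are bounded and cover the convex hull of these points.

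Let $\alpha$ be a bounded edge of the diagram, with ends $v,v'$, between the cells of $x_i$ and $x_j$. Let $\Omega_\alpha$ be the union of the segments that join $x_i$ or $x_j$ to a point of $\alpha$. These closed sets cover all bounded cells. The set $\Omega_\alpha$ meets the others only on the four segments from $x_i,x_j$ to $v,v'$, along which $U$ increases with slope $1$.

By Proposition~\ref{Prop:Sep}, some $1$-Lipschitz CPWL function $f_\alpha$ with at most $16$ pieces agrees with $U$ at $x_i,x_j,v,v'$. Being $1$-Lipschitz, it agrees with $U$ on the four segments. The restrictions of the $f_\alpha$ to the $\Omega_\alpha$ thus define a continuous interpolant on the convex hull of the data. At every point, it agrees with one of $O(M)$ affine functions that are $1$-Lipschitz. The argument along segments in Appendix~\ref{App:Sep} shows that these functions separate all pairs.

If $L_{\min}=1$, apply this to the labels $(1-\varepsilon)z_i$ and let $\varepsilon\to0$. The $1$-Lipschitz affine functions that separate at least one pair have uniformly bounded coefficients. Along a subsequence, the separating families therefore converge to a separating family of size $O(M)$ for $\D$. Proposition~\ref{Prop:Sep} gives $K(\D,1)=O(M)$.\qed

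\end{document}
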